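\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\op}{\mathrm{o}_p}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Efficiency for Off-Policy Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kallus and Uehara found the efficiency bound for estimating a policy gradient from
off-policy data in a Markov decision process, and an estimator that attains it and is
3-way doubly robust. In this paper, we derive these results from one identity: the double
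robustness of off-policy \emph{evaluation}, read over the dual numbers. Using the
identity at two nearby distributions gives the efficient influence function, with no
projection to compute. Using it at the estimated nuisances gives one error bound that
implies both efficiency and 3-way robustness. The argument does not need the nuisance
estimates to be bounded. It also lowers the horizon dependence of the variance bound
from $H^4$ to $H^3$, which we show is the right order.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a policy must be improved from logged data alone, a gradient step is only as good
as the gradient estimate behind it. \citet{KU}, henceforth KU, determined how accurate
that estimate can be. Their main result is that an explicit estimator, the Efficient
Off-Policy Policy Gradient (EOPPG), attains the semiparametric efficiency bound, and that
this bound is polynomial in the horizon (their Theorems 2 and 7). The estimator also stays
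consistent when any one of three pairs of nuisances is correct (their Theorem 8). The
proofs carry four nuisance sequences through several separate calculations. We replace
these by the shorter steps in Table~\ref{tab:comparison}. We first set up the problem,
and we discuss earlier work in Section~\ref{sec:lit}.

\begin{table}[t]
\centering
\caption{Comparison of the two proofs.}\label{tab:comparison}
\smallskip
{\small
\begin{tabular}{lp{5.6cm}p{4.7cm}}\toprule
Claim & KU & This paper\\\midrule
Influence function & Project an importance-sampling estimator on each likelihood factor
 & Use \eqref{eq:key} at two distributions\\
Variance bound & Compute the variance, then compare with the on-policy problem
 & Apply Cauchy--Schwarz once\\
Efficiency & Expand the bias; cite a bound for the empirical-process term
 & Use \eqref{eq:key} at the estimates (Lemma~\ref{lem:error})\\
3-way robustness & Expand the bias a second time & Lemma~\ref{lem:error} again\\
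\bottomrule
\end{tabular}}
\end{table}

In a Markov decision process (MDP) with times $t=0,\dots,H$, write $x_t=(s_t,a_t)$ for the
state and action and $r_t$ for the reward. Under a policy $\pi$, the trajectory has law
\begin{equation}\label{eq:mdp}
p_0(s_0)\prod_{t=0}^H\pi_t(a_t\mid s_t)\,p_t(r_t\mid x_t)\,p_t(s_{t+1}\mid x_t).
\end{equation}
We observe $n$ independent trajectories from the law $P$ of a behavior policy $\pi^b$.
For a known family of policies $\pi^\theta$ and a fixed $\theta\in\Rl^D$, the estimand is
\[
Z(\theta)=\nabla_\theta J(\theta),\qquad
J(\theta)=\textstyle\E_\theta\bigl[\sum_{t=0}^Hr_t\bigr],
\]
where $\E_\theta$ is expectation under $\pi^\theta$. Our contributions are as follows.
\begin{description}
\item[(Section~\ref{sec:bound})] We obtain KU's efficient influence function directly from
double robustness. We bound its variance by $O(H^3)$ and give an example of that order.
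\item[(Section~\ref{sec:est})] We prove the efficiency and 3-way robustness of EOPPG from
one finite-sample inequality, under weaker hypotheses than those of KU.
\end{description}
The appendices contain complete proofs, which use no result from KU or from the
off-policy evaluation literature.

\subsection{Notation and definitions}\label{sec:notation}

Expectations and variances with no subscript are under $P$, $\E_n$ is the sample mean, and
$\|\cdot\|$ is the $L^2(P)$ norm. We keep KU's names for the nuisances:
\begin{align*}
g_t&=\nabla_\theta\log\pi^\theta_t(a_t\mid s_t),&
\mu_t&=p_{\pi^\theta}(x_t)/p_{\pi^b}(x_t),\\
q_t&=\textstyle\E_\theta[\sum_{k\ge t}r_k\mid x_t],&
v_t&=\textstyle\int q_t(s_t,a)\,\pi^\theta_t(a\mid s_t)\,da,
\end{align*}
where $p_\pi(x_t)$ is the marginal law of $x_t$ under $\pi$. The $\theta$-gradients of
$\mu_t,q_t,v_t$ are $d^\mu_t,d^q_t,d^v_t$. We set $\mu_{-1}=1$ and $d^\mu_{-1}=0$.

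\paragraph{Assumptions.}
As in KU, rewards, scores and density ratios are bounded. Precisely,
$0\le r_t\le R_{\max}$; near $\theta$ the policy is differentiable, with
$\nabla_\theta\pi_t^\theta=\pi_t^\theta g_t$ and $g_t$ uniformly bounded; and at $\theta$,
\[
\|g_t\|_2\le G,\qquad \pi^\theta_t/\pi^b_t\le C_1,\qquad \mu_t\le C_2 .
\]
Note that $C_2\ge\E\mu_t=1$. The model $\cm$ contains all laws \eqref{eq:mdp} with rewards
in $[0,R_{\max}]$ and $\pi^\theta/\pi$ bounded. The symbol $\lesssim$ hides constants that
depend only on $H,D,R_{\max},G,C_1,C_2$ and the number of folds $K$ used below.

\paragraph{Dual numbers.}
We store a quantity $a\in\Rl$ and its gradient $a'\in\Rl^D$ as one dual number
$a+\eps a'$. Dual numbers add coordinatewise and multiply by the rule
\[
(a+\eps a')(b+\eps b')=ab+\eps(ab'+ba').
\]
They form a commutative algebra, with submultiplicative norm
$|a+\eps a'|=|a|+\|a'\|_2$. We call $a$ the real part and write
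$\partial(a+\eps a')=a'$. Put
\[
W_t=\mu_t+\eps d^\mu_t,\qquad Q_t=q_t+\eps d^q_t,\qquad \bJ=J(\theta)+\eps Z(\theta).
\]
For sequences $w=(w_t(x_t))_{t=0}^H$ and $f=(f_t(x_t))_{t=0}^H$ of dual-valued functions,
with the conventions $w_{-1}=1$ and $f_{H+1}=\Pi f_{H+1}=0$, define
\begin{align*}
\Pi f_t&=\textstyle\int f_t(s_t,a)\,(1+\eps g_t(s_t,a))\,\pi^\theta_t(a\mid s_t)\,da,
 \tag{Policy average}\\
\delta_t(f)&=r_t+\Pi f_{t+1}-f_t.\tag{Bellman residual}
\end{align*}
The doubly robust score for the policy value can be grouped in two ways:
\begin{equation}\label{eq:Phi}
\Phi(w,f)=\Pi f_0+\sum_{t=0}^Hw_t\,\delta_t(f)
=\sum_{t=0}^Hw_tr_t+\sum_{t=0}^H\bigl(w_{t-1}\Pi f_t-w_tf_t\bigr).
\end{equation}
It is affine in each argument. The identity behind all our results
(Lemma~\ref{lem:key}) is
\begin{equation}\label{eq:key}
\E\,\Phi(w,Q)=\bJ=\E\,\Phi(W,f)\qquad\text{for all square-integrable $w$ and $f$.}
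\end{equation}

\subsection{Related literature}\label{sec:lit}

\subsubsection{Off-policy policy gradients}

The influence function, the estimator, and its two guarantees are due to KU. The
real-valued version of $\Phi$ is the evaluation score of \citet{DRL}.

The idea of differentiating an evaluation estimator is also not ours. \citet{HJ} develop
it for on-policy data and compute Cram\'er--Rao bounds in finite MDPs, and \citet{KUdet}
apply it to deterministic policies. Closest to our Section~\ref{sec:est}, \citet{Xu} apply
it to discounted off-policy problems and show that the bias is a sum of products of errors,
which gives 3-way robustness. \citet{Ni} prove asymptotic normality and a matching
Cram\'er--Rao bound for a fitted-iteration estimator, assuming a linear Bellman-complete
class. \citet{LW} use a mixed-bias identity for derivatives taken at the policy that
generated the data. What we add is a single short argument for all of KU's result, including
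the lower bound, in the nonparametric off-policy model, together with the sharp order in $H$.

\subsubsection{Other literature}

\paragraph{Double robustness and influence functions.}
Scores that are affine in each of two nuisances are studied by \citet{RLTV} and
\citet{RSR}, who relate their double robustness to influence functions. See also
\citet{CKB} on Neyman orthogonality and pathwise differentiability. We borrow this
viewpoint and check what we need directly. Cross-fitting and the conditioning argument for
it are standard \citep{Schick,DML}.

\paragraph{Variance of policy gradients.}
Orthogonality of the scores $g_t$ is the usual tool for bounding the variance of the
REINFORCE estimator \citep{Williams,Zhao,Papini}. KU use it too, and the idea of paying a
factor $C_2$ to pass to the target policy is theirs.

\paragraph{Dual numbers.}
These are the arithmetic of forward-mode differentiation \citep{GW}.

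\section{Efficiency Bound for Estimating $Z(\theta)$}\label{sec:bound}

We first recall what has to be shown. A path $P_\eta$ in $\cm$ with $P_0=P$ has
\emph{score} $h$ if its densities satisfy $(\sqrt{p_\eta}-\sqrt p)/\eta\to h\sqrt p/2$ in
$L^2$ as $\eta\to0$. Let $Z_\eta$ be the estimand under $P_\eta$. A function $\xi$ with mean
$Z(\theta)$ is the \emph{efficient influence function} (EIF) if
\begin{enumerate}
\item[(i)] $(Z_\eta-Z_0)/\eta\to\E[\xi h]$ along every path with a score $h$, and
\item[(ii)] the coordinates of $\xi-Z(\theta)$ lie in the closed linear span of the scores.
\end{enumerate}
An estimator $\hat Z$ is \emph{regular} if $\sqrt n(\hat Z-Z_{1/\sqrt n})$ has a limit law
under $P_{1/\sqrt n}$ that is the same for all such paths. The following textbook result,
on which KU also rely, serves only to interpret our theorems.

\begin{theorem}[\citealp{vdV}, Theorem 25.20 and Lemma 25.23]\label{thm:vdv}
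Let $\xi$ be the EIF. The limit law of every regular estimator has second-moment matrix
$\succeq\var[\xi]$. An estimator equal to $\E_n\xi+\op(n^{-1/2})$ is regular and attains
this bound.
\end{theorem}

Our first result is KU's Theorem 2, with a smaller variance bound.

\begin{theorem}\label{thm:eif}
The EIF of $Z(\theta)$ in $\cm$ is
\begin{equation}\label{eq:xi}
\xi=\partial\Phi(W,Q)
=\sum_{t=0}^H\bigl(d^\mu_t(r_t-q_t)-\mu_td^q_t+\mu_{t-1}d^v_t+d^\mu_{t-1}v_t\bigr).
\end{equation}
Its variance satisfies
\begin{equation}\label{eq:var}
\var[\xi]\preceq\tfrac14C_2R_{\max}^2(H+1)^2\sum_{t=0}^H\E_\theta[g_tg_t^\top]
\preceq\tfrac14C_2R_{\max}^2G^2(H+1)^3\,I.
\end{equation}
\end{theorem}

The proof pairs the weights $W$ of $P$ with the value functions $Q^\eta$ of $P_\eta$. By
\eqref{eq:key}, the single function $\Phi(W,Q^\eta)$ is unbiased under \emph{both} laws, so
the change in the estimand is exactly its integral against $P_\eta-P$.

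We next show that \eqref{eq:var} is tight up to a numerical factor.

\begin{theorem}\label{thm:sharp}
Let $H+1$ be a multiple of $3$, and let $C_2\ge1$ and $R_{\max},G>0$. There is a finite MDP
satisfying the assumptions, with $D=1$ and $C_1=C_2$, in which
$\var[\xi]=\frac1{27}C_2R_{\max}^2G^2(H+1)^3$.
\end{theorem}

\begin{remark}
KU state the bound $\frac14C_2R_{\max}^2G_{\max}(H+1)^2(H+2)^2$, and their proof uses
$G_{\max}$ through $\E_\theta[g_tg_t^\top]\preceq G_{\max}I$. With that meaning,
\eqref{eq:var} gives the smaller bound $\frac14C_2R_{\max}^2G_{\max}(H+1)^3$. If $G_{\max}$
instead bounds $\|g_t\|_2$, it must be squared, as Theorem~\ref{thm:sharp} shows for large $G$.
\end{remark}

\section{Efficient Policy Gradient Estimation}\label{sec:est}

We now show that KU's estimator attains the bound.

\subsection{The Meta-Algorithm}

Fix $K\ge2$, and split the sample at random into folds $\cl_1,\dots,\cl_K$ with sizes
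within $1$ of $n/K$. Let $\cu_k$ be the complement of $\cl_k$, and let $\E_{\cu_k}$ be the
average over it. From $\cl_k$ alone, estimate the four nuisances by any method and form
\[
\hat W^{(k)}_t=\hat\mu^{(k)}_t+\eps\hat d^{\mu(k)}_t,\qquad
\hat Q^{(k)}_t=\hat q^{(k)}_t+\eps\hat d^{q(k)}_t .
\]
The estimates $\hat d^\mu,\hat d^q$ need not be derivatives of $\hat\mu,\hat q$. The
estimator is
\[
\hat Z=\frac1K\sum_{k=1}^K\E_{\cu_k}\bigl[\partial\Phi(\hat W^{(k)},\hat Q^{(k)})\bigr].
\]
This is exactly EOPPG, because the two parts of $\Pi\hat Q_t$ are KU's plug-ins
$\hat v_t=\int\hat q_t\,\pi^\theta_t\,da$ and
$\hat d^v_t=\int(\hat d^q_t+\hat q_tg_t)\,\pi^\theta_t\,da$. Write
$\Delta_\mu=\max_{k,t}\|\hat\mu^{(k)}_t-\mu_t\|$, and define
$\Delta_{d^\mu},\Delta_q,\Delta_{d^q}$ in the same way.

\begin{theorem}[Efficiency]\label{thm:eff}
Suppose that
\[
\Delta_\mu=\op(n^{-\alpha_1}),\quad\Delta_{d^\mu}=\op(n^{-\alpha_2}),\quad
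\Delta_q=\op(n^{-\alpha_3}),\quad\Delta_{d^q}=\op(n^{-\alpha_4}),
\]
where all $\alpha_i\ge0$ and
$\min(\alpha_1+\alpha_3,\,\alpha_1+\alpha_4,\,\alpha_2+\alpha_3)\ge1/2$. Then
$\hat Z=\E_n\xi+\op(n^{-1/2})$, and
$\sqrt n(\hat Z-Z(\theta))\stackrel{d}{\to}\mathcal N(0,\var[\xi])$.
\end{theorem}

This contains KU's Theorem 7, which also assumes that the estimates are bounded, that all
$\alpha_i>0$, and that $\alpha_2+\alpha_4\ge1/2$. It follows from the next inequality.

\begin{lemma}\label{lem:error}
Let $\Delta=\Delta_\mu+\Delta_{d^\mu}+\Delta_q+\Delta_{d^q}$ and
$\rho=\Delta_\mu\Delta_q+\Delta_\mu\Delta_{d^q}+\Delta_{d^\mu}\Delta_q$. For all $n\ge K$
and $M\ge1$, with probability at least $1-1/M$,
\[
\|\hat Z-\E_n\xi\|_2\lesssim M\bigl(\Delta/\sqrt n+\rho\bigr)+1/n .
\]
\end{lemma}

The lemma does not require any error to be small. It therefore covers misspecified
nuisances as well, and gives KU's Theorem 8.

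\begin{theorem}[3-way double robustness]\label{thm:dr}
Suppose that $\Delta=O_p(1)$, as holds when the estimates converge in probability in $L^2(P)$
to arbitrary limits. If one of the pairs $(\Delta_\mu,\Delta_{d^\mu})$,
$(\Delta_q,\Delta_{d^q})$, $(\Delta_\mu,\Delta_q)$ tends to zero in probability, then
$\hat Z\to_pZ(\theta)$.
\end{theorem}

The three cases have an algebraic explanation. As in evaluation, the bias is a sum of products
of a weight error and a value error. A product of two dual numbers vanishes in exactly
three cases: the first factor is zero, the second is zero, or both real parts are zero.

\subsection{Special Cases}

\begin{example}[Non-Markov case]
Take the history $(s_0,a_0,\dots,s_t)$ as the state. Then
$\mu_t=\prod_{k\le t}\pi^\theta_k/\pi^b_k$. The path built in the proof of
Theorem~\ref{thm:eif} only reweights the transition kernels, so it stays in the non-Markov
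model. Hence \eqref{eq:xi} is the EIF there too, which is the formula of KU's Theorem 3,
and \eqref{eq:var} holds with $C_2=C_1^{H+1}$.
\end{example}

\begin{example}[Slowly estimated derivatives]
If $\mu$ and $q$ are estimated at rate $\op(n^{-1/3})$, then rate $\op(n^{-1/6})$ for both
derivatives suffices for efficiency. KU's stated condition excludes this case, although
their bias bound already has no term $\Delta_{d^\mu}\Delta_{d^q}$.
\end{example}

\section{Conclusions}

We derived the efficiency bound for off-policy policy gradients, its attainment, and 3-way
robustness from the double robustness of policy evaluation over the dual numbers. The
worst-case efficient mean-squared error has order $H^3/n$. Our analysis is at a fixed
$\theta$. We have not revisited KU's methods for estimating nuisances, or their guarantees
for gradient ascent, which need control that is uniform in $\theta$.

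\appendix

\section{Double Robustness over the Dual Numbers}\label{sec:key}

Because the policy scores are bounded near $\theta$, nearby policies have the same support,
and the ratio $\pi^{\theta'}_t/\pi^\theta_t$ and its gradient are bounded for $\theta'$ near
$\theta$. Dominated convergence thus allows every differentiation under an integral below.
In particular, $\E_\theta[g_t\mid s_t]=0$, and
\[
\textstyle d^q_t=\E_\theta\bigl[(\sum_{k\ge t}r_k)(\sum_{k>t}g_k)\mid x_t\bigr],\qquad
d^\mu_t=\mu_t\,\E_\theta\bigl[\sum_{k\le t}g_k\mid x_t\bigr].
\]
So $W$ is bounded, and $Q$ is bounded uniformly over $\cm$. We fix a version of $W$ that is
bounded everywhere. We compute $Q_t$, and conditional means of functions of $(r_t,s_{t+1})$
given $x_t$, from the kernels in \eqref{eq:mdp}, so that they are defined at every $x_t$.
Finally,
\begin{equation}\label{eq:Pi}
|\Pi f_t|\le(1+G)\,C_1\,\E\bigl[|f_t|\bigm|s_t\bigr],
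\end{equation}
so $\Pi$ is a bounded operator on both $L^1(P)$ and $L^2(P)$.

\begin{lemma}\label{lem:key}
We have $\Pi Q_t=v_t+\eps d^v_t$ and $\E[\delta_t(Q)\mid x_t]=0$, and \eqref{eq:key} holds.
\end{lemma}

\begin{proof}
The following hold at every parameter near $\theta$, for each fixed real
$\phi(x_t)\in L^2(P)$ and with $v_{H+1}=0$:
\begin{gather*}
\textstyle v_t=\int q_t\,\pi^\theta_t\,da,\qquad
q_t=\E[r_t+v_{t+1}\mid x_t],\qquad J=\E v_0=\sum_t\E[\mu_tr_t],\\
\textstyle\E[\mu_t\phi]=\E_\theta[\phi]
=\E\bigl[\mu_{t-1}\int\phi(s_t,a)\,\pi^\theta_t(a\mid s_t)\,da\bigr].
\end{gather*}
The map $F\mapsto F+\eps\nabla_\theta F$ preserves sums, products and these integrals, and it
sends $\pi^\theta_t$ to $(1+\eps g_t)\pi^\theta_t$. Applying it gives the first two claims and
\[
\textstyle\bJ=\E[\Pi Q_0]=\sum_t\E[W_tr_t],\qquad \E[W_t\phi]=\E[W_{t-1}\Pi\phi].
\]
The last equation extends to dual-valued $\phi$ by linearity. Now take expectations in
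\eqref{eq:Phi}, using the first grouping for $\Phi(w,Q)$ and the second for $\Phi(W,f)$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:eif}]
The two expressions in \eqref{eq:xi} agree by the multiplication rule, and
$\E\xi=Z(\theta)$ by \eqref{eq:key}.

\medskip\noindent\textbf{Part 1: condition (i).}
Let $P_\eta$ have score $h$, and let $Q^\eta,\bJ_\eta$ be its versions of $Q,\bJ$. Factoring
$p_\eta-p=(\sqrt{p_\eta}-\sqrt p)(\sqrt{p_\eta}+\sqrt p)$ shows that
$(p_\eta-p)/\eta\to hp$ in $L^1$. Use the left half of \eqref{eq:key} under $P_\eta$ and the
right half under $P$. Since $\Phi(W,Q^\eta)$ is uniformly bounded,
\begin{equation}\label{eq:cross}
\frac{\bJ_\eta-\bJ}{\eta}=\int\Phi(W,Q^\eta)\,\frac{p_\eta-p}{\eta}
=\E[\Phi(W,Q^\eta)\,h]+o(1).
\end{equation}

It remains to check that $e=Q^\eta-Q$ tends to zero. Let $b(x_t)$ be real with $|b|\le1$. By
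Lemma~\ref{lem:key}, the bounded variable $b\,\delta_t(Q^\eta)$ has mean zero under $P_\eta$.
Its mean under $P$ is therefore $O(\eta)$, uniformly in $b$. Subtracting
$\E[b\,\delta_t(Q)]=0$ gives $\E[be_t]=\E[b\,\Pi e_{t+1}]+O(\eta)$. Take $b$ to be the sign of
each coordinate of $e_t$ in turn. Then \eqref{eq:Pi} gives
$\E|e_t|\lesssim\E|e_{t+1}|+O(\eta)$. As $e_{H+1}=0$, all $\E|e_t|$ tend to zero. Hence
$\Phi(W,Q^\eta)\to\Phi(W,Q)$ in $L^1(P)$, and \eqref{eq:cross} tends to $\E[\Phi(W,Q)h]$ by
dominated convergence. Applying $\partial$ proves (i).

\medskip\noindent\textbf{Part 2: condition (ii).}
By Lemma~\ref{lem:key},
\[
\Phi(W,Q)-\bJ=(\Pi Q_0-\E[\Pi Q_0])+\sum_{t=0}^HW_t\bigl(r_t-\E[r_t\mid x_t]\bigr)
+\sum_{t=0}^HW_t\bigl(\Pi Q_{t+1}-\E[\Pi Q_{t+1}\mid x_t]\bigr).
\]
Fix $u\in\Rl^D$ and apply $u^\top\partial$ to each term. This writes
$h:=u^\top(\xi-Z(\theta))$ as $\sum_ih_i$, with one bounded term for each of the factors
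$p_0(s_0)$, $p_t(r_t\mid x_t)$, $p_t(s_{t+1}\mid x_t)$ of \eqref{eq:mdp}. Each $h_i$ depends
only on the variables of its factor and integrates to zero against it. For small $\eta$,
multiplying each factor by $1+\eta h_i$ therefore gives a law $P_\eta\in\cm$. Its likelihood
ratio is $L_\eta=\prod_i(1+\eta h_i)=1+\eta h+O(\eta^2)$ uniformly, so the path has score $h$.
This proves (ii).

\medskip\noindent\textbf{Part 3: the variance.}
Keep the path of Part 2, and put $\sigma^2=\E h^2=u^\top\var[\xi]u$ and
\[
\textstyle Y=\bigl(\sum_tr_t-\frac12(H+1)R_{\max}\bigr)\sum_tu^\top g_t .
\]
In any MDP, differentiating $J(\theta)-\frac12(H+1)R_{\max}$ gives
$u^\top Z(\theta)=\E_\theta Y$. The path multiplies the trajectory law under $\pi^\theta$ by
the same $L_\eta$, so $u^\top Z_\eta=\E_\theta[YL_\eta]$. Differentiating at $\eta=0$ and
using (i), we get $\sigma^2=\E_\theta[Yh]$.

The $h_i$ are martingale differences under either policy. A term at time $t$ satisfies
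$\E_\theta h_i^2=\E[\mu_th_i^2]\le C_2\E h_i^2$, where the initial term has $t=-1$. Summing
gives $\E_\theta h^2\le C_2\sigma^2$. By Cauchy--Schwarz,
$\sigma^4\le C_2\sigma^2\,\E_\theta Y^2$. The first factor of $Y$ is at most
$\frac12(H+1)R_{\max}$ in absolute value, and the $g_t$ are martingale differences under
$\pi^\theta$. Therefore
\[
\textstyle\sigma^2\le C_2\,\E_\theta Y^2
\le\frac14C_2R_{\max}^2(H+1)^2\sum_t\E_\theta[(u^\top g_t)^2],
\]
which gives \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $H+1=3m$. The actions are $-1,0,1$. The target policy has
$\pi^\theta_t(a\mid s)\propto e^{\theta Ga}$ for $a=\pm1$ and never plays $0$. We work at
$\theta=0$, where $g_t=Ga_t$. For $t<m$, let $s_t=\sum_{k<t}a_k$ and $r_t=0$. Let $s_m$ be
uniform on $\{0,1\}$ and independent of the past. For $t\ge m$, let $s_t=s_m$ and
$r_t=R_{\max}s_t$. The behavior policy follows the target, except that at time $m-1$ it
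plays $0$ instead with probability $1-1/C_2$.

The two policies have the same state marginals, so $\mu_{m-1}=C_2\mathbf 1\{a_{m-1}\ne0\}$
and all other $\mu_t$ equal $1$. The value functions do not depend on $\theta$, and the only
nonzero residual is $\delta_{m-1}(Q)=mR_{\max}(2s_m-1)$. The sum $S=\sum_{k<m}a_k$ is a
function of $x_{m-1}$, so $d^\mu_{m-1}=\mu_{m-1}GS$. Thus $Z(\theta)=0$ and
$\xi=\pm mR_{\max}G\mu_{m-1}S$, and
\[
\var[\xi]=m^2R_{\max}^2G^2C_2\,\E_\theta S^2=C_2R_{\max}^2G^2m^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Fix $k$, condition on the partition and on $\cl_k$, and drop the superscript $(k)$. For now,
let $\rho$ and the $\Delta$'s refer to the errors of this fold only. We may assume they are
finite. Put $\omega=\hat W-W$ and $e=\hat Q-Q$. Since $\Phi$ is affine in each argument,
\begin{align*}
\Phi(\hat W,\hat Q)-\Phi(W,Q)
={}&\bigl[\Phi(\hat W,Q)-\Phi(W,Q)\bigr]+\bigl[\Phi(W,\hat Q)-\Phi(W,Q)\bigr]\\
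&+\sum_{t=0}^H\omega_t(\Pi e_{t+1}-e_t).
\end{align*}
Both brackets have mean zero by \eqref{eq:key}. They have $L^2$ norm $\lesssim\Delta$, by
\eqref{eq:Pi} and the boundedness of $W$, $Q$ and the rewards. Their averages over the
independent sample $\cu_k$ thus have $L^2$ norm $\lesssim\Delta/\sqrt n$.

In the last sum, the real part of $\Pi e_{t+1}-e_t$ involves only $\hat q-q$, so it has $L^2$
norm $\lesssim\Delta_q$. Its $\partial$-part has norm $\lesssim\Delta_q+\Delta_{d^q}$. By the
multiplication rule and Cauchy--Schwarz, the $\partial$-part of the sum has $L^1$ norm
$\lesssim\Delta_{d^\mu}\Delta_q+\Delta_\mu(\Delta_q+\Delta_{d^q})=\rho$, and so does its
average over $\cu_k$. By Markov's inequality, with probability at least $1-1/(KM)$,
\[
\bigl\|\E_{\cu_k}[\partial\Phi(\hat W,\hat Q)-\xi]\bigr\|_2\lesssim M(\Delta/\sqrt n+\rho).
\]
Bound the errors of each fold by their maxima, and take a union bound over $k$.

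Finally, each trajectory lies in $K-1$ of the sets $\cu_k$, whose sizes are
$n(K-1)/K+O(1)$. Its weight in $K^{-1}\sum_k\E_{\cu_k}\xi$ is therefore $1/n+O(n^{-2})$. As
$\xi$ is bounded, this average differs from $\E_n\xi$ by $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
The hypotheses give $\Delta=\op(1)$ and $\rho=\op(n^{-1/2})$. Lemma~\ref{lem:error} then gives
$\hat Z=\E_n\xi+\op(n^{-1/2})$. Since $\xi$ is bounded with mean $Z(\theta)$, the central
limit theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
In each of the three cases, every product in $\rho$ has one factor that is $\op(1)$ and another
that is $O_p(1)$. Lemma~\ref{lem:error} gives $\hat Z=\E_n\xi+\op(1)$, and the law of large
numbers applies.
\end{proof}

\end{document}
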